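# How many increments must a deflated fixed-point iteration recruit? The exact rate between Richardson and Krylov iterations in the self-adjoint case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deflated Fixed-Point Iterations (DFPI) combine Richardson steps with a projection on a trouble space built from past increments. Recruiting every increment gives a Krylov method, and experiments suggest that many increments can be skipped at little cost. This paper determines that cost. We assume exact arithmetic, a self-adjoint iteration matrix with spectrum in $[0,\rho]$, $\rho<1$, an orthogonal projector, and a trouble space that only grows. Consider first strategies that either recruit or skip each increment as it is produced. For a given number of steps of each kind, recruiting last is optimal on every system and for every initial guess. We then allow arbitrary trouble vectors, such as Ritz vectors, formed from windows of the most recent increments. When a fraction $\theta$ of the increments is skipped, no such strategy beats an explicit factor $R(\rho,\theta)$ in the worst case over all dimensions. Every periodic pattern that skips a fraction $\theta$ attains this factor asymptotically. As $\rho\to1$, the optimal speed is $\sqrt{1-\theta^2}$ times that of the Krylov method.

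*Keywords:* Fixed-point iterations, Deflation methods, Krylov methods, lower bounds, incomplete polynomials

*2020 MSC:* 65F10, 65B99, 41A10

## 1. Introduction

Large linear systems $Ax=b$ arising from discretized PDEs are commonly solved by fixed-point iterations or by Krylov methods. On a symmetric positive definite (SPD) system with condition number $\kappa$, Richardson's iteration needs of the order of $\kappa$ steps per digit. A Krylov method needs of the order of $\sqrt\kappa$.

Kalfoun, Pierrot and Cagnol [1] place both families in one framework, the Deflated Fixed-Point Iterations (DFPI). Before each Richardson step, the error is removed from a *trouble space*. If this space stays trivial, one obtains Richardson's method. If it receives every increment and the projector minimizes a norm, one obtains a method such as CG or GMRES. Their Two-Stage Stability and Rayleigh–Ritz strategies lie in between. On their CFD cases, these strategies converge almost as fast as the Krylov method with about three to six times fewer trouble vectors. How far can such parsimony go, and when should vectors be recruited?

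The closest earlier work concerns one particular order of the steps. Sidi and Shapira [2] and Zítko [3] study GMRES preceded by Richardson iterations. The bounds of [2] rest on Jacobi polynomials and on approximation by incomplete polynomials, a subject started by Lorentz [4] (see also [5]). These analyses do not cover Richardson steps taken *after* a recruitment, since such steps apply a compression of the iteration matrix that depends on the whole past.

Related algorithms include de Sturler's nested GCR [6], the alternating Anderson–Richardson method [7] and the robust BoostConv of Citro and Palitta [8]. Lower bounds in the matrix–vector model [9, 10] count all products alike, whether or not the resulting increment is recruited.

In this article we treat self-adjoint iteration matrices with spectrum in $[0,\rho]$, orthogonal projectors and growing trouble spaces. The governing quantity is

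$$R(\rho,\theta)=\frac{1-u}{1+u}\left(\frac{1+\theta u}{1-\theta u}\right)^{\theta},\qquad u=\sqrt{\frac{1-\rho}{1-\theta^2\rho}}.\tag{1}$$

It increases from the Chebyshev factor at $\theta=0$ to $\rho$ at $\theta=1$. It is the classical rate of incomplete polynomials [5]. What is new is its role for interleaved recruitment, given by three results.

- If each increment is either recruited at once or skipped, the order used in [2] is optimal on each individual system (Theorem 1).
- If trouble vectors are formed from windows of the most recent increments, a strategy that skips a fraction $\theta$ of $n$ increments cannot guarantee a relative error below $\frac12R^n$ (Theorem 2). This holds however the windows and vectors are chosen.
- Every periodic schedule that skips a fraction $\theta$ attains the factor $R$ asymptotically, uniformly in the dimension (Theorem 3). It needs no invariance test and no knowledge of the final iteration count.

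Section 2 sets up the problem and section 3 contains the results. Section 4 applies them to the strategies of [1], and section 5 examines the hypotheses. Appendix A contains the proof of Theorem 3.

## 2. Formulation of the problem

### 2.1. Main formulation

Let $Ax^\infty=b$ be a nonsingular system in $\mathbb R^N$, let $P$ be a preconditioner, and put $G=\mathrm{Id}-P^{-1}A$. Given projectors $Q_k$ onto trouble spaces $\mathbf Z_k$, the DFPI read

$$\begin{cases}x^{(k+1/2)}=x^{(k)}+Q_k\,(x^\infty-x^{(k)}),\\ x^{(k+1)}=x^{(k+1/2)}+P^{-1}(b-Ax^{(k+1/2)}).\end{cases}\tag{2}$$

Fix $\rho\in(0,1)$ and put $\kappa=1/(1-\rho)$. Except in section 5, we make the following assumption.

**(H)** For some inner product $\langle\cdot,\cdot\rangle$, the matrix $G$ is self-adjoint with spectrum in $[0,\rho]$, and every $Q_k$ is orthogonal.

Vector norms refer to this inner product. For example, let $A$ and $P$ be SPD with $\mathrm{Sp}(P^{-1}A)\subset[1/\kappa,1]$. Then (H) holds for the Galerkin projector, with the inner product given by $A$. It also holds for the projector that minimizes the $P^{-1}$-norm of the residual, with the inner product given by $AP^{-1}A$. When $P=\mathrm{Id}$, the latter is the least-squares projector of [1]. Up to an isometry, every instance of (H) can be realized with $P=\mathrm{Id}$ and either projector.

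Write $\Pi_k=\mathrm{Id}-Q_k$. The projected error $e_k=x^\infty-x^{(k+1/2)}$ and the increment $d_k=x^{(k+1)}-x^{(k)}$ satisfy

$$e_{k+1}=\Pi_{k+1}Ge_k,\qquad d_k\in(\mathrm{Id}-G)e_k+\mathbf Z_k.\tag{3}$$

In particular, $\|e_k\|$ is nonincreasing. Let $G_k=\Pi_kG|_{\mathbf Z_k^\perp}$ be the compression of $G$, whose spectrum also lies in $[0,\rho]$. Put $v_k=\Pi_kd_k=(\mathrm{Id}-G_k)e_k$.

### 2.2. Skipped increments and schedules

A *run* of $n$ steps is an execution of (2) with

$$\{0\}=\mathbf Z_0\subset\mathbf Z_1\subset\dots\subset\mathbf Z_n,\qquad \mathbf Z_j\subset\mathrm{span}(d_0,\dots,d_{j-1}).$$

The spaces may be chosen by any rule, even one that knows $G$ and $x^\infty$.

**Definition 1.** The increment $d_k$, $k<n$, is *skipped* if

$$\mathbf Z_j\subset\mathbf Z_k+\mathrm{span}(d_{k+1},\dots,d_{j-1})\qquad\text{for all }k<j\le n.$$

Otherwise it is *used*.

Suppose that each new trouble vector is a linear combination of a window of consecutive increments ending with the most recent one. Then every increment that lies in none of these windows is skipped. A strategy that goes back to an old increment may be charged for the increments in between.

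**Definition 2.** A run follows a *schedule* if each step is either *plain*, $\mathbf Z_{k+1}=\mathbf Z_k$, or *recruiting*, $\mathbf Z_{k+1}=\mathbf Z_k+\mathrm{span}(d_k)$. The *late schedule* performs all its plain steps first.

The increment of a plain step is skipped. We write $\mathbb K^j(G,v)=\mathrm{span}(v,\dots,G^{j-1}v)$ and

$$E_{t,s}(G,e)=\min\{\|G^tq(G)e\|:\ \deg q\le s,\ q(1)=1\}.\tag{4}$$

This is the distance from $G^te$ to $\mathbb K^s(G,(\mathrm{Id}-G)G^te)$.

### 2.3. Spectral formulation

If $e_k\ne0$, let $\nu_k$ be the spectral measure of $v_k/\|v_k\|$ for $G_k$. Define

$$a_k=\int x\,d\nu_k,\qquad c_k=\Big(\int x^2d\nu_k\Big)^{1/2},\qquad \beta_k=(c_k^2-a_k^2)^{1/2},\qquad m_k(z)=\int\frac{d\nu_k(x)}{z-x}.$$

The function $m_k$ has no zero outside $[0,\rho]$, and $1\le m_k(1)\le\kappa$.

**Lemma 1.** *Let $e_k\neq0$. The formulas involving $m_{k+1}$ also assume $e_{k+1}\ne0$.*

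*(i) At a plain step, $G_{k+1}=G_k$, $e_{k+1}=G_ke_k$, and*
$$\|v_{k+1}\|=c_k\|v_k\|,\qquad c_k^2\,m_{k+1}(z)=z^2m_k(z)-z-a_k.$$

*(ii) At a recruiting step, $G_{k+1}$ is the compression of $G_k$ to $v_k^\perp$, and*
$$e_{k+1}=e_k-m_k(1)v_k,\qquad v_{k+1}=m_k(1)(G_k-a_k)v_k,$$
$$\|v_{k+1}\|=\beta_km_k(1)\|v_k\|,\qquad \beta_k^2\,m_{k+1}(z)=z-a_k-1/m_k(z).$$

PROOF. At a plain step $v_{k+1}=G_kv_k$, so $c_k^2\,d\nu_{k+1}=x^2d\nu_k$. This gives (i).

At a recruiting step, $e_{k+1}=\Pi_{k+1}(e_k-v_k)=\Pi_{k+1}e_k$, and $\langle e_k,v_k\rangle=m_k(1)\|v_k\|^2$. This gives $e_{k+1}$. Applying $\Pi_{k+1}(\mathrm{Id}-G_k)$ gives $v_{k+1}$. The last identity is the Schur complement formula for $z-G_k$ in the decomposition $\mathrm{span}(v_k)\oplus v_k^\perp$. □

**Remark 1.** By (ii), $j$ consecutive recruiting steps add $\mathbb K^j(G_k,v_k)$ to $\mathbf Z_k$ and project $e_k$ onto its orthogonal complement. Collecting $j$ increments with a frozen trouble space and adding them together has the same outcome, as in [1, Propositions 6 and 7]. The late schedule with $t$ plain and $s$ recruiting steps therefore has final error norm $E_{t,s}(G,e_0)$.

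### 2.4. The convergence factor

Let $\theta\in(0,1)$ and $\alpha=\theta^2\rho$. The function $U(z)=\sqrt{(z-\rho)/(z-\alpha)}$ maps the complement of $[\alpha,\rho]$ in the Riemann sphere conformally onto the right half-plane. It satisfies $U(\infty)=1$, $U(0)=1/\theta$ and $U(1)=u$. The Green functions of this domain with poles at $\infty$ and $0$ are

$$g_\infty=\log\left|\frac{1+U}{1-U}\right|,\qquad g_0=\log\left|\frac{1+\theta U}{1-\theta U}\right|,$$

extended by zero on $[\alpha,\rho]$. Put

$$\Phi=\theta g_0-g_\infty,\qquad \varphi=\frac{1-u}{1+u},\qquad \psi=\varphi\,\frac{1+\theta u}{1-\theta u}.$$

Then $\psi>\varphi$ and $R=e^{\Phi(1)}=\varphi^{1-\theta}\psi^\theta$. The following facts are standard in the theory of incomplete polynomials [5].

**Lemma 2.** *The function $\Phi$ is continuous and superharmonic on $\mathbb C\setminus\{0\}$, and nonnegative on $(0,\rho]$. It is not harmonic near any point of $(\alpha,\rho)$. Moreover, $\Phi+\theta\log|z|$ is bounded near $0$, $\Phi+\log|z|$ is bounded near $\infty$, and*

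$$\log\frac1R=\int_\rho^1\sqrt{\frac{y-\theta^2\rho}{y-\rho}}\;\frac{dy}y.\tag{5}$$

PROOF. Differentiation gives $2\,\partial\Phi/\partial z=-1/(zU(z))$. Since $\Phi(\alpha)=\Phi(\rho)=0$, this proves (5) and shows that $\Phi>0$ on $(0,\alpha)$. Cauchy's formula gives

$$\frac1{zU(z)}-\frac\theta z=\frac1\pi\int_\alpha^\rho\sqrt{\frac{x-\alpha}{\rho-x}}\;\frac{dx}{x\,(z-x)}.$$

Thus $\Phi+\theta\log|z|$ is, up to a constant, the logarithmic potential of a measure of mass $1-\theta$ with positive density on $(\alpha,\rho)$. The other claims follow. □

## 3. Convergence with skipped increments

### 3.1. The optimal schedule

When all increments are recruited, projecting early or late makes no difference [1, Proposition 7]. When some are skipped, the order matters. The next lemma shows that a recruiting step can always be postponed without loss.

**Lemma 3.** *Let $G$ be a self-adjoint matrix with spectrum in $[0,1)$, and let $e\neq0$. Let $(G',e')$ be obtained from $(G,e)$ by one recruiting step. Then, for $t\ge0$ and $s\ge1$,*
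$$E_{t,s}(G,e)\le E_{t,s-1}(G',e').$$

PROOF. Let $\mu$ and $\mu'$ be the spectral measures of $(G,e)$ and $(G',e')$. Put $v=(\mathrm{Id}-G)e$ and $v'=(\mathrm{Id}-G')e'$.

*Reduction.* We may assume that the left side is positive. Then $x^{2t}\mu$ has at least $s+1$ atoms, so the Krylov vectors defining the left side are independent. Replace $G$ by $G+\delta\,\mathrm{Id}$. At $\delta=0$ the left side is continuous. The right side, an infimum of continuous functions of $\delta$, is upper semicontinuous. We may therefore assume that $G$ is positive definite.

Now $\mu$ has at least $s+1$ atoms, all in $(0,1)$. By Lemma 1(ii), the Lanczos matrix of $(G',v')$ is that of $(G,v)$ with its first row and column deleted. Hence $\mu'$ has at least $s$ atoms, all in $(0,1)$.

*A sign property.* Let $q$ attain $E_{t,s-1}(G',e')$. It is orthogonal to all polynomials of degree at most $s-2$ for the measure $x^{2t}(1-x)\mu'$. Hence it is a positive multiple of $\prod_{j=1}^{s-1}(x-\xi_j)$, with distinct $\xi_j\in(0,1)$. For $0\le i<t$, put

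$$h_i=\langle G'^{\,i}q(G')e',v'\rangle=\int x^{i-2t}\,q(x)\,x^{2t}(1-x)\,d\mu'(x).$$

By orthogonality, we may subtract from $x^{i-2t}$ its interpolating polynomial at the $\xi_j$. The remainder is $\prod(x-\xi_j)$ times a divided difference of order $s-1$ of a negative power of $x$. That divided difference has sign $(-1)^{s-1}$. Therefore $(-1)^{s-1}h_i\ge0$.

*Return to $G$.* Put $\tau=1/\langle e,v\rangle>0$. For $y\perp v$, Lemma 1(ii) gives $G'y=Gy-\tau\langle y,v'\rangle v$. By induction,

$$G'^{\,j}y=G^jy-\tau\sum_{i=0}^{j-1}\langle G'^{\,i}y,v'\rangle\,G^{j-1-i}v.\tag{6}$$

Taking $y=e'$ shows that $q(G')e'=\tilde q(G)e$, with $\deg\tilde q\le s$ and $\tilde q(1)=1$. Taking $y=q(G')e'$ and $j=t$ then gives

$$G'^{\,t}q(G')e'=G^t(\mathrm{Id}-G)F(G)e,\qquad F(x)=\frac{\tilde q(x)}{1-x}+(-1)^s\,\tau\sum_{i=0}^{t-1}|h_i|\,x^{-1-i}.$$

Let $F_0(x)=1/(1-x)$. The difference $\tilde q(x)/(1-x)-F_0(x)$ is a polynomial of degree less than $s$. Consequently

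$$F^{(s)}\ge F_0^{(s)}>0\quad\text{on }(0,1).\tag{7}$$

*Comparison.* We finish with the argument of Bernstein's comparison theorem. Let $\eta=x^{2t}(1-x)^2\mu$, and let $p$ be the best approximation of $F$ in $L^2(\eta)$ by a polynomial of degree less than $s$. The error $F-p$ is orthogonal to all such polynomials, and $\eta$ has at least $s+1$ atoms. Hence $F-p$ has $s$ distinct zeros in $(0,1)$.

Let $p_0$ interpolate $F_0$ at these zeros. By (7) and the divided-difference form of the interpolation error, $|F_0-p_0|\le|F-p|$ on $(0,1)$. The polynomial $1-(1-x)p_0(x)$ is admissible in (4), so

$$E_{t,s}(G,e)\le\|F_0-p_0\|_{L^2(\eta)}\le\|F-p\|_{L^2(\eta)}\le\|F\|_{L^2(\eta)}=E_{t,s-1}(G',e').\qquad\square$$

**Theorem 1.** *Assume (H). For every initial guess and every schedule with $t$ plain and $s$ recruiting steps,*
$$\|e_{t+s}\|\ge E_{t,s}(G,e_0).$$
*Equality holds for the late schedule.*

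PROOF. We use induction on $t+s$. The cases $t+s=0$ and $e_0=0$ are trivial. After the first step, the run follows a schedule for $(G_1,e_1)$. If the first step is plain, then

$$\|e_{t+s}\|\ge E_{t-1,s}(G,Ge_0)=E_{t,s}(G,e_0).$$

If it is recruiting, then $\|e_{t+s}\|\ge E_{t,s-1}(G_1,e_1)$ and Lemma 3 applies. The equality statement is Remark 1. □

The theorem compares individual runs. It therefore covers schedules chosen adaptively by any test.

### 3.2. A lower bound for arbitrary trouble vectors

We now allow all runs. The tool is Szegő's theorem, in the following form. Let $\omega$ be the harmonic measure of $[\alpha,\rho]$ seen from the point $1$. There is $C=C(\alpha,\rho)>0$ such that every finite positive measure $\mu$ on $[\alpha,\rho]$ satisfies

$$\lim_{j\to\infty}\varphi^{-2j}\min_{\deg q\le j,\ q(1)=1}\int q^2d\mu=C\exp\int\log w\,d\omega,\tag{8}$$

where $w$ is the density of the absolutely continuous part of $\mu$.

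When the last integral is finite, (8) follows from Szegő's asymptotics for the orthonormal polynomials $p_i$ outside the interval ([11, Theorem 12.1.2], and [12, Section 13.3] when $\mu$ has a singular part). Indeed, the minimum equals $1/\sum_{i\le j}p_i(1)^2$. When the integral is $-\infty$, the limit is zero, as one sees by adding $\delta\,dx$ to $\mu$ and letting $\delta\to0$.

**Theorem 2.** *Let $\rho,\theta\in(0,1)$ and $N\ge2$. There are a system of size $N$ satisfying (H) and an initial error $e_0\ne0$, depending only on $\rho,\theta,N$, with the following property. Every run of $n<N$ steps with $t$ skipped increments satisfies*
$$\|e_n\|\ge\tfrac12\,\varphi^{\,n-t}\psi^{\,t}\,\|e_0\|.$$
*In particular, $\|e_n\|\ge\frac12R(\rho,\theta)^n\|e_0\|$ whenever $t\ge\theta n$.*

PROOF. *The system.* We use the tridiagonal operator of classical lower bounds [9], placed on the shortened interval $[\alpha,\rho]$. Let $(\delta_i)_{i\ge1}$ be the canonical basis of $\ell^2$. Let $J$ have diagonal entries $(\rho+\alpha)/2$ and entries $(\rho-\alpha)/4$ on the two adjacent diagonals. Its spectrum is $[\alpha,\rho]$.

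Put $e_0=(1,\varphi,\varphi^2,\dots)$. Since $\varphi+1/\varphi=2(2-\alpha-\rho)/(\rho-\alpha)$, the vector $(\mathrm{Id}-J)e_0$ is a nonzero multiple of $\delta_1$. Let $G$ be the compression of $J$ to $\mathrm{span}(e_0,\delta_1,\dots,\delta_{N-1})$.

In any run, induction from (3) shows that $\mathbf Z_k$ and $e_k-e_0$ lie in $\mathrm{span}(\delta_1,\dots,\delta_k)$, and that $Ge_k=Je_k$ for $k<n$. The same spaces and vectors therefore satisfy (3) in $\ell^2$ with $J$ in place of $G$. From now on we work in $\ell^2$, and $G_k$ denotes the compression of $J$ to $\mathbf Z_k^\perp$. Its spectrum lies in $[\alpha,\rho]$.

*A potential.* By (8), the limit

$$S_k=\lim_{j\to\infty}\varphi^{-j}E_{0,j}(G_k,e_k)$$

exists. The distance from $e_0$ to $\mathrm{span}(\delta_1,\dots,\delta_j)$ is $\varphi^j\|e_0\|$, so $S_0=\|e_0\|$. The Chebyshev bound on $[\alpha,\rho]$ gives $S_n\le2\|e_n\|$.

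*Skipped increments.* If $d_k$ is skipped, then $G_{k+1}=G_k$ and $e_{k+1}=G_ke_k$. The spectral measure of the error is thus multiplied by $x^2$. By (8),

$$S_{k+1}=S_k\exp\int\log x\,d\omega.$$

The function $\log|z|+g_0-g_\infty$ is harmonic outside $[\alpha,\rho]$, including at $0$ and $\infty$. It equals $\log x$ on the interval and $\log\psi$ at the point $1$. Hence $S_{k+1}=\psi S_k$.

*Used increments.* Suppose that $k=0$ or that $d_{k-1}$ is skipped. We claim that

$$S_l\ge\varphi^{\,l-k}S_k\qquad(k\le l\le n).\tag{9}$$

Write $\mathbb K^i=\mathbb K^i(G_k,v_k)$. The choice of $k$ gives $\mathbf Z_l\subset\mathbf Z_k+\mathrm{span}(d_k,\dots,d_{l-1})$. Together with (3), this yields by induction on $l$

$$\mathbf Z_l\subset\mathbf Z_k\oplus\mathbb K^{l-k},\qquad e_l\in e_k+\mathbb K^{l-k},\qquad d_l\in\mathbf Z_k\oplus\mathbb K^{l-k+1}.$$

For $y\perp\mathbf Z_l$, the vector $G_ly-G_ky$ lies in $\mathbf Z_l\cap\mathbf Z_k^\perp\subset\mathbb K^{l-k}$. It follows that $v_l\in\mathbb K^{l-k+1}$, and then that $\mathbb K^j(G_l,v_l)\subset\mathbb K^{l-k+j}$ for all $j$. Therefore

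$$E_{0,j}(G_l,e_l)\ge E_{0,\,j+l-k}(G_k,e_k),$$

which proves (9).

Splitting the run at its skipped increments gives $2\|e_n\|\ge S_n\ge\varphi^{n-t}\psi^t\|e_0\|$. The last assertion follows from $\psi>\varphi$. □

### 3.3. Attainment of the bound

For the late schedule we use the Jacobi polynomial chosen by Sidi and Shapira [2]. We only need to express its value in terms of $R$.

**Proposition 1.** *Assume (H). Let $s,t\ge1$, $n=s+t$, $\theta=t/n$ and $\Lambda=n\log(1/R(\rho,\theta))$. Then*
$$E_{t,s}(G,e_0)\le\sqrt{1+12\Lambda}\;e^{-\Lambda}\,\|e_0\|.$$

PROOF. The polynomial

$$Y(y)=y^tP_s^{(0,2t)}(2y-1)=\sum_{j=0}^s\binom sj\binom{n+t}j(y-1)^jy^{n-j}$$

satisfies $|Y|\le1$ on $[0,1]$ [11, Theorem 7.2]. Testing (4) with $x^tq(x)=Y(x/\rho)/Y(1/\rho)$ gives $E_{t,s}(G,e_0)\le\|e_0\|/Y(1/\rho)$.

Put $p_\pm=(1\pm\theta)u/(1+u)$. From $\rho=(1-u^2)/(1-\theta^2u^2)$ we obtain

$$\frac{p_+p_-}{(1-p_+)(1-p_-)}=1-\rho,\qquad \rho\,(1-p_+)^{1-\theta}(1-p_-)^{1+\theta}=R.$$

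Hence $Y(1/\rho)=R^{-n}\,\mathbb P(X_+=X_-)$, where $X_+\sim\mathrm{Bin}(s,p_+)$ and $X_-\sim\mathrm{Bin}(n+t,p_-)$ are independent. Both have mean $n(1-\theta^2)u/(1+u)$.

The variable $X=X_++(n+t-X_-)$ is a sum of independent Bernoulli variables with integer mean $n+t$. By Darroch's theorem [13], this mean is a most probable value of $X$. The variance $V$ of $X$ satisfies $V\le2n(1-\theta^2)u\le\Lambda$, because

$$\log\frac1R=\int_0^u\frac{2(1-\theta^2)\,dy}{(1-y^2)(1-\theta^2y^2)}.$$

Let $M=\mathbb P(X_+=X_-)$. Adding to $X$ an independent uniform variable on $[0,1]$ produces a density bounded by $M$. Such a density has variance at least $1/(12M^2)$. Thus $M\ge(1+12V)^{-1/2}$. □

The late schedule must be planned for a given final step. The next theorem shows that this planning is not needed to obtain the optimal factor.

Call a schedule *$(\theta,B)$-regular* if, for every $\ell$, any $\ell$ consecutive steps contain at most $\theta\ell+B$ plain steps. A periodic schedule with a fraction $\theta$ of plain steps is regular, with $B$ equal to its period.

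**Theorem 3.** *Let $\rho,\theta\in(0,1)$, $B\ge0$ and $R'>R(\rho,\theta)$. There is a constant $K=K(\rho,\theta,B,R')$ such that*
$$\|e_n\|\le K\,(R')^n\,\|e_0\|$$
*for all $n$, all systems of any size satisfying (H), all initial guesses and all $(\theta,B)$-regular schedules.*

Appendix A contains the proof. It proceeds by compactness and gives no explicit value of $K$.

By Theorems 2 and 3, every periodic schedule with a fraction $\theta\in(0,1)$ of plain steps satisfies

$$\lim_{n\to\infty}\Big(\sup\frac{\|e_n\|}{\|e_0\|}\Big)^{1/n}=R(\rho,\theta).$$

The supremum is over all dimensions, systems satisfying (H) and nonzero initial errors.

### 3.4. Iterations versus recruitment

For large $\kappa$ and small $\varepsilon$, the Krylov method needs asymptotically $n_K=\frac12\sqrt\kappa\,\log(1/\varepsilon)$ steps to guarantee a relative error $\varepsilon$. It uses as many increments.

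**Corollary 1.** *Fix $\sigma\in(0,1)$. Let $n_*$ be the least $n$ for which some strategy, using at most $\sigma n_K$ increments in the sense of Definition 1, guarantees $\|e_n\|\le\varepsilon\|e_0\|$ on all systems satisfying (H). As $\kappa\to\infty$ and $\varepsilon\to0$, at any relative speed,*
$$\frac{n_*}{n_K}\longrightarrow\frac12\Big(\sigma+\frac1\sigma\Big).$$

PROOF. Fix $c>\sigma$. Put $s=\lfloor\sigma n_K\rfloor$, $n=\lfloor cn_K\rfloor$ and $\theta=1-s/n$. By (5),

$$\Lambda=n\log\frac1R=\int_\rho^1\sqrt{n^2+\frac{\rho\,s(2n-s)}{y-\rho}}\;\frac{dy}y.$$

It follows that

$$0\le\Lambda-2\sqrt{s(2n-s)}\,\arcsin(\kappa^{-1/2})\le n\log(1/\rho).$$

Hence $\Lambda/\log(1/\varepsilon)\to\sqrt{\sigma(2c-\sigma)}$.

If $c>\frac12(\sigma+1/\sigma)$, this limit exceeds $1$, and the late schedule succeeds by Proposition 1. If $c<\frac12(\sigma+1/\sigma)$, the limit is less than $1$, and Theorem 2 excludes success in $n$ steps. It also excludes shorter runs, since they can be extended by plain steps. □

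With $t=n_*-\sigma n_K$, the corollary reads $n_*^2\sim n_K^2+t^2$. Table 1 gives some values.

Table 1: Optimal worst-case cost of parsimony, in the limit of Corollary 1.

| Increments used, relative to $n_K$ | 9/10 | 1/2 | 1/4 | 1/6 |
|---|---|---|---|---|
| Iterations, relative to $n_K$ | 1.006 | 1.25 | 2.125 | 3.083 |

The same inequalities show that $\log R(\rho,\theta)/\log R(\rho,0)\to\sqrt{1-\theta^2}$ as $\rho\to1$.

## 4. Application to existing methods

We consider the strategies of [1, Section 6] under hypothesis (H).

### 4.1. BoostConv and Two-Stage Stability

BoostConv without a size limit recruits at every step, and corresponds to $\theta=0$.

The Two-Stage Stability strategy alternately discards one batch of increments and recruits the next. Theorem 2 applies to it. If each recruited batch includes the most recent increment, Remark 1 identifies the strategy with a schedule at the update times, so Theorem 1 applies as well. Suppose, in addition, that the two stages of every cycle have the same bounded length. Then Theorem 3 applies with $\theta=1/2$, and the worst-case speed tends to $\sqrt3/2$ times the Krylov speed as $\rho\to1$.

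### 4.2. Rayleigh–Ritz recruitment

This strategy extracts Ritz vectors from a window of recent increments and accepts the accurate ones. All increments of a window that yields no accepted vector are skipped. Theorem 2 applies whatever the tolerances.

If the windows contain at most $w$ increments, at most $w\dim\mathbf Z_n$ increments are used. Corollary 1 therefore gives a lower bound on the iteration count in terms of the product of the window size and the trouble space dimension.

These are bounds on recruitment, and they bound storage only for trouble spaces that never shrink. CG, for instance, uses every increment but stores few vectors. The bounds also make no prediction about the particular CFD systems of [1]. They limit what can be guaranteed on any class containing the systems of Theorem 2.

## 5. Role of the hypotheses

**Example 1 (spectrum).** Let $G$ be $\rho$ times the cyclic shift of $\mathbb R^N$, $N\ge2$, with the Euclidean inner product. Let $(\mathrm{Id}-G)e_0$ be the first basis vector. After one recruiting step, $G_1$ is nilpotent, and $N-1$ plain steps give $e_N=0$.

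In contrast, $E_{t,s}(G,e_0)>0$ for all $t$ and all $s<N$, since $G$ is invertible and $e_0$ is cyclic. Theorem 1 thus fails for general normal matrices. The case $N=2$ shows that it can fail for a symmetric $G$ with a negative eigenvalue.

**Example 2 (projector).** This is a form of pole placement. Suppose that $e_0,Ge_0,\dots,G^ne_0$ are independent. Let $\mathbf Z_k=\mathrm{span}(d_0)$ for $k\ge1$, where $d_0=(\mathrm{Id}-G)e_0$. Any polynomial $p$ of exact degree $n$ with $p(1)=1$ can be written

$$p(x)=x^n-(1-x)\sum_{k=1}^n\tau_kx^{n-k},\qquad \tau_1\ne-1.$$

Define $e_k=Ge_{k-1}-\tau_kd_0$. Then $e_k=p_k(G)e_0$, where $p_k$ has exact degree $k$ and $p_k(1)=1$. Hence $d_0,e_1,\dots,e_n$ are independent. Choose $y$ with $y^Td_0=1$ and $y^Te_k=0$ for $1\le k\le n$.

With the oblique projector $d_0y^T$, the DFPI errors are exactly these $e_k$, and $e_n=p(G)e_0$. Taking for $p$ the Chebyshev polynomial gives the Krylov rate with a single increment. The vector $y$ encodes the whole run, so this is not a practical algorithm. It shows that Theorem 2 needs a restriction on the projector.

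## 6. Conclusion

Under (H), with growing trouble spaces formed from windows of recent increments, the optimal worst-case factor for a skipped fraction $\theta$ is $R(\rho,\theta)$. A periodic schedule attains it asymptotically, and no invariance test or choice of Ritz vectors improves it. Among schedules, recruiting last is optimal on every individual system. The corresponding upper bounds for nonsymmetric iteration matrices, and an explicit constant in Theorem 3, are left open.

## Appendix A. Convergence of regular schedules

We prove Theorem 3. The idea is to extract a stationary process from slowly converging runs and to compare its decay rate with $\Phi$ in the complex plane. The extraction is standard in ergodic optimization. The subharmonicity of Lyapunov exponents is used as in Craig and Simon [14].

**Lemma 4.** *Let $\mathcal U\subset\mathbb C$ be open and symmetric about $\mathbb R$, and let $L\ge0$ be subharmonic on $\mathcal U$. Let $\gamma$ be harmonic on $\mathcal U\setminus\mathbb R$, with $\gamma(\bar z)=\gamma(z)$ and $|\gamma|=L$ there. Then $\gamma^+=\max(\gamma,0)$ agrees almost everywhere with a subharmonic function on $\mathcal U$.*

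PROOF. A nonnegative subharmonic function is locally bounded. By Caccioppoli's inequality applied to its mollifications, it belongs to $H^1_{\rm loc}$.

Since $|\nabla\gamma|=|\nabla L|$ almost everywhere, $\gamma$ belongs to $H^1$ of the upper half of each small disc centred on $\mathcal U\cap\mathbb R$. Even reflection preserves $H^1$. Hence $\gamma\in H^1_{\rm loc}(\mathcal U)$.

Let $\zeta\ge0$ be a test function and put $h_\delta=\min(\gamma^+/\delta,1)$. The function $\zeta h_\delta$ is nonnegative, compactly supported and in $H^1$. Therefore $\int\nabla L\cdot\nabla(\zeta h_\delta)\le0$. Since $L=\gamma$ on $\{\gamma>0\}$, this reads

$$\int h_\delta\,\nabla\gamma^+\cdot\nabla\zeta\le-\frac1\delta\int_{\{0<\gamma<\delta\}}\zeta\,|\nabla\gamma|^2\le0.$$

Letting $\delta\to0$ gives $\Delta\gamma^+\ge0$ in the sense of distributions. □

PROOF OF THEOREM 3. Suppose that no such $K$ exists. Since errors are nonincreasing, there are regular runs of lengths $n_j\to\infty$ with $\|e_{n_j}\|\ge(R')^{n_j}\|e_0\|>0$.

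*Step 1: a stationary process.* For $z\notin[0,\rho]$, define

$$\lambda_k(z)=\begin{cases}c_k/z&\text{at a plain step,}\\ \beta_k\,m_k(z)&\text{at a recruiting step.}\end{cases}$$

Lemma 1 gives $\|v_{k+1}\|=\lambda_k(1)\|v_k\|$. Also $(1-\rho)\|e_k\|\le\|v_k\|\le\|e_k\|$. Hence

$$\frac1{n_j}\sum_{k<n_j}\log\lambda_k(1)\ge\log R'+\frac{\log(1-\rho)}{n_j}.\tag{A.1}$$

Let $\mathcal M$ be the set of probability measures on $[0,\rho]$, with the weak topology. The space $\Omega=(\{\text{plain},\text{recruiting}\}\times\mathcal M)^{\mathbb N}$ is compact and metrizable. The quantities $a_k,c_k,\beta_k,m_k(z),\lambda_k(z)$ are continuous functions of the $k$-th coordinate.

Each run defines a point of $\Omega$ through its step types and its measures $\nu_0,\dots,\nu_{n_j}$, continued arbitrarily. Let $\mathbb P_j$ be the average of the point masses at the first $n_j$ shifts of this point. A subsequence converges weakly to a shift-invariant probability measure $\mathbb P$. It has three properties.

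(a) $\mathbb E\log\lambda_0(1)\ge\log R'$. This follows from (A.1), because $\log\lambda_0(1)$ is upper semicontinuous and bounded above.

(b) Almost surely, $m_k$ and $m_{k+1}$ satisfy the identities of Lemma 1 for all $k$ and all $z\notin[0,\rho]$. For $k=0$ these identities define a closed set of full $\mathbb P_j$-measure. Invariance gives the other values of $k$.

(c) Almost surely, the sequence of step types is $(\theta,B)$-regular. The condition on the first $\ell$ steps defines a closed set of $\mathbb P_j$-measure at least $1-\ell/n_j$, and invariance gives the other windows.

Some ergodic component of $\mathbb P$ also satisfies (a), (b) and (c). We may thus assume that $\mathbb P$ is ergodic. By (c), the probability $\theta'$ of a plain step is at most $\theta$.

Put $\chi_k=c_k$ at plain steps and $\chi_k=\beta_k$ at recruiting steps. We have $\chi_k\le1$ and $1\le m_k(1)\le\kappa$. By (a), $\log\chi_0$ is therefore integrable, and almost surely every $\chi_k$ is positive. Define

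$$\gamma(z)=\mathbb E\log|\lambda_0(z)|=\mathbb E\log\chi_0-\theta'\log|z|+\mathbb E\big[\mathbf 1_{\rm recruiting}\log|m_0(z)|\big].$$

The functions $\log|m_0|$ are harmonic and locally uniformly bounded outside $[0,\rho]$. So $\gamma$ is harmonic there. It is symmetric about $\mathbb R$, and $\gamma+\log|z|$ is bounded near $\infty$. By (a), $\gamma(1)\ge\log R'$. We shall contradict this by proving $\gamma\le\Phi$.

*Step 2: the modulus of $\gamma$ has a subharmonic extension.* For $z\ne0$, define at plain and recruiting steps respectively

$$T_k(z)=\begin{pmatrix}c_k/z&0\\-(z+a_k)/(c_kz)&z/c_k\end{pmatrix},\qquad T_k(z)=\begin{pmatrix}0&\beta_k\\-1/\beta_k&(z-a_k)/\beta_k\end{pmatrix}.$$

Both have determinant $1$. By (b), for $z\notin[0,\rho]$,

$$T_k(z)\begin{pmatrix}1\\m_k(z)\end{pmatrix}=\lambda_k(z)\begin{pmatrix}1\\m_{k+1}(z)\end{pmatrix}.\tag{A.2}$$

On each compact subset of $\mathbb C\setminus\{0\}$, the operator norm satisfies $\|T_k\|\le C/\chi_k$. Hence the functions

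$$L_k(z)=\frac1k\,\mathbb E\log\|T_{k-1}(z)\cdots T_0(z)\|$$

are continuous, nonnegative and subharmonic on $\mathbb C\setminus\{0\}$. By subadditivity they converge to a limit $L$, and they decrease along $k=2^i$. So $L$ is nonnegative and subharmonic on $\mathbb C\setminus\{0\}$. Since $L\le L_1$ and $\theta'\le\theta$,

$$L(z)\le-\theta\log|z|+C\qquad(0<|z|\le1).\tag{A.3}$$

Fix $z\notin[0,\rho]$ and put $W_k=\begin{pmatrix}1&0\\m_k(z)&1\end{pmatrix}$. These matrices and their inverses are uniformly bounded. By (A.2),

$$W_{k+1}^{-1}T_kW_k=\begin{pmatrix}\lambda_k&y_k\\0&1/\lambda_k\end{pmatrix},$$

where $(y_k)$ is stationary and $\log^+|y_0|$ is integrable.

Put $\pi_k=\lambda_0\cdots\lambda_{k-1}$. The product of the first $k$ triangular matrices has diagonal entries $\pi_k^{\pm1}$ and corner entry $\sum_{i<k}\pi_k\,y_i/(\pi_{i+1}\pi_i)$. By Birkhoff's theorem, almost surely

$$\log|\pi_i|=i\gamma(z)+o(i),\qquad \log^+|y_i|=o(i).$$

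The $i$-th term of the corner entry is thus at most $\exp((k-2i)\gamma(z)+o(k))$ in modulus, uniformly in $i<k$. The norm of the product is therefore $\exp(k|\gamma(z)|+o(k))$. By the Furstenberg–Kesten theorem [15], its almost sure growth exponent equals $L(z)$. Hence

$$L=|\gamma|\quad\text{outside }[0,\rho].$$

Lemma 4 now provides a subharmonic function $\Gamma$ on $\mathbb C\setminus\{0\}$ that equals $\gamma^+$ almost everywhere. An inequality between subharmonic functions that holds almost everywhere holds everywhere. Thus $\Gamma\le L$, and $\Gamma=\gamma^+$ outside $[0,\rho]$.

*Step 3: comparison with $\Phi$.* Let $\delta>0$. By Lemma 2, the open set $\mathcal O=\{z\ne0:\Phi(z)>-\delta\}$ contains $(0,\rho]$ and a punctured neighbourhood of $0$. Define

$$D=\begin{cases}(\gamma-\Phi-\delta)^+&\text{outside }[0,\rho],\\ (\Gamma-\Phi-\delta)^+&\text{on }\mathcal O.\end{cases}$$

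The two formulas agree on the overlap, because $\Phi+\delta>0$ there. Since $-\Phi$ is subharmonic, $D$ is subharmonic on $\mathbb C\setminus\{0\}$.

The function $D$ is bounded above near $0$, by (A.3) and Lemma 2. It is also bounded near $\infty$, where both $\gamma$ and $\Phi$ equal $-\log|z|+O(1)$. So $D\circ\exp$ is subharmonic and bounded above on $\mathbb C$. By Liouville's theorem for subharmonic functions, $D$ is constant.

If this constant were positive, then $\Phi$ would differ from $\Gamma$ by a constant on $\mathcal O$. It would be both subharmonic and superharmonic near $(\alpha,\rho)$, which contradicts Lemma 2. Hence $D=0$.

Letting $\delta\to0$ gives

$$\log R'\le\gamma(1)\le\Phi(1)=\log R,$$

which contradicts $R'>R$. □

## References

[1] J. Kalfoun, G. Pierrot and J. Cagnol, DFPI, A unified framework for deflated linear solvers: bridging the gap between Krylov subspace methods and Fixed-Point Iterations, arXiv:2502.20121 (2025)

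[2] A. Sidi and Y. Shapira, Upper bounds for convergence rates of acceleration methods with initial iterations, Numerical Algorithms, 18 (1998) 113-132

[3] J. Zítko, Using successive approximations for improving the convergence of GMRES method, Applications of Mathematics, 43 (1998) 321-350

[4] G.G. Lorentz, Approximation by incomplete polynomials (problems and results), in: Padé and Rational Approximation, Academic Press (1977) 289-302

[5] E.B. Saff and V. Totik, Logarithmic Potentials with External Fields, Springer, 1997

[6] E. de Sturler, Nested Krylov methods based on GCR, Journal of Computational and Applied Mathematics, 67 (1996) 15-41

[7] P. Suryanarayana, P.P. Pratapa and J.E. Pask, Alternating Anderson-Richardson method: An efficient alternative to preconditioned Krylov methods for large, sparse linear systems, arXiv:1606.08740 (2016)

[8] V. Citro and D. Palitta, Residual recombination methods as Anderson-like acceleration: an algebraic interpretation of BoostConv, arXiv:2603.20749 (2026)

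[9] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004

[10] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026)

[11] G. Szegő, Orthogonal Polynomials, 4th edition, American Mathematical Society, 1975

[12] B. Simon, Orthogonal Polynomials on the Unit Circle, Part 2: Spectral Theory, American Mathematical Society, 2005

[13] J.N. Darroch, On the distribution of the number of successes in independent trials, Annals of Mathematical Statistics, 35 (1964) 1317-1321

[14] W. Craig and B. Simon, Subharmonicity of the Lyaponov index, Duke Mathematical Journal, 50 (1983) 551-560

[15] H. Furstenberg and H. Kesten, Products of random matrices, Annals of Mathematical Statistics, 31 (1960) 457-469
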